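# THE PRICE OF LLOYD REFINEMENT: SHARP COVERING-RADIUS BOUNDS FOR SUB-CENTROID INDICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sub-centroid index estimates the attention mass of a key block from a few cluster means, and its error certificate depends on the covering radius of the clusters. The clusters are refined by Lloyd updates, which optimize a different objective. We determine how much these updates can enlarge the radius. From farthest-first seeding with $K$ centers, the radius never exceeds $2^{K+1}-2$ times the optimum, whatever the dimension, block size, or number of updates. This constant is exact: there are blocks on the real line on which every Lloyd fixed point comes arbitrarily close to it or exceeds it. We also find the exact constant for approximate fixed points at every tolerance. After $t$ updates, the worst-case growth of the radius is exactly $2^t$. On $b$ keys it is $\sqrt b$, up to logarithmic factors. As a consequence, running Lloyd's method to convergence can turn an index with vanishing log-mass error into one that underestimates a block's mass by a factor $\exp(b^{1/2-o(1)})$.

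## 1 INTRODUCTION

Block-sparse decoding uses a small summary of each key block to decide which blocks to read. In SubCenSA (Anonymous, 2027), the summary lists the means and sizes of a few clusters. The estimation error is bounded through the covering radius, the largest distance from a key to its cluster mean. Farthest-first seeding makes this radius at most four times the optimum.

The construction then applies Lloyd updates. These reduce the sum of squared distances, but they can pull a center away from an isolated key that a later query needs. SubCenSA therefore returns the last iterate whose radius is no larger than the initial one. Its analysis does not say how large the rejected radii can be.

We ask **how much of the radius guarantee survives without this safeguard**. The answer cannot be read off the objective. A global minimizer of the squared distances may ignore a distant key, so its radius can be arbitrarily far from optimal even with two centers. A bound that depends only on the number of centers must come from the dynamics.

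Our contributions are: (1) **The exact dependence on the number of sub-centroids.** Farthest-first seeding followed by Lloyd's method has worst-case ratio $2^{K+1}-2$ for the covering radius. At convergence, neither another initialization nor additional centers improve it. (2) **Sharp dependence on the number of updates and the block size.** The radius can nearly double at each of arbitrarily many consecutive updates, and it can grow by $\sqrt b/\mathrm{polylog}(b)$ on $b$ keys. (3) **A consequence for selection.** The growth affects the actual mass estimate and can make the selector discard almost all of the available attention mass.

## 2 BACKGROUND AND RELATED WORK

**Sub-centroid mass estimation.** A block is a multiset of $b$ keys in Euclidean space. For a partition $\mathcal P$ into non-empty cells $C_j$ with means $c_j$, write

$$D(\mathcal P)=\max_j\max_{x\in C_j}\|x-c_j\|,\qquad W(\mathcal P)=\sum_j\sum_{x\in C_j}\|x-c_j\|^2 .$$

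Let $R_k^\star$ be the least radius at which $k$ balls cover the block. For a scaled query $a$, the block mass is $M=\sum_x e^{a^\top x}$ and its estimate is $\widehat M=\sum_j|C_j|e^{a^\top c_j}$. Theorem 1 of Anonymous (2027) bounds the residual:

$$0\le e_{\mathcal P}(a):=\log(M/\widehat M)\le \tfrac12\|a\|^2D(\mathcal P)^2. \tag{1}$$

**Lloyd trajectories and the safeguard.** Fix $K\le b$. Farthest-first seeding starts from any key and repeatedly adds a key farthest from the current seeds, until there are $K$. Its first $k$ seeds cover the block within radius $2R_k^\star$ (Gonzalez, 1985). Assigning keys to nearest seeds gives $\mathcal P_0$.

To obtain $\mathcal P_{t+1}$, assign every key to a nearest mean of $\mathcal P_t$. On a tie, a key keeps its cell if possible and otherwise takes the smallest label. An empty cell is repaired by splitting off one key as a singleton. Write $D_t$ and $W_t$ for the values at $\mathcal P_t$. Proposition 4 of Anonymous (2027) gives

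$$W_{t+1}\le W_t,\qquad D_0\le4R_K^\star. \tag{2}$$

The *safeguarded index* is the last computed $\mathcal P_t$ with $D_t\le D_0$. Its residual is at most $8\|a\|^2(R_K^\star)^2$.

**Stable partitions.** For $\alpha\ge1$, a partition is *$\alpha$-stable* if

$$\|x-c_j\|\le\alpha\|x-c_l\|\qquad\text{for all }j,l\text{ and }x\in C_j .$$

The 1-stable partitions are the Lloyd fixed points. Every trajectory reaches one, because $W$ strictly decreases until it does.

**Relation to prior work.** Farthest-first initialization of Lloyd's method (Lloyd, 1982) goes back at least to Katsavounidis et al. (1994). Analyses of the method mostly concern $W$ (Kanungo et al., 2004), recovery of separated clusters (Kumar & Kannan, 2010), or the number of iterations (Har-Peled & Sadri, 2005; Vattani, 2011). Har-Peled and Sadri also study a lazy variant that stops at approximately stable partitions. We use two familiar ideas from this literature: well-separated groups keep their centers, and heavily weighted points can steer a trajectory.

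Sum objectives and the radius cannot in general be approximated together within constant factors (Alamdari & Shmoys, 2017). That fact does not determine the radius of a fixed point. When stability is defined by average distances to clusters, a constant tolerance is compatible with a constant-factor radius (Aamand et al., 2023). Theorem 1 shows that this fails for distances to means. In attention, SIEVE (Nguyen et al., 2027) changes the clustering objective to protect important keys. To our knowledge, no earlier work bounds the radius along a Lloyd trajectory in terms of $K$ alone or gives the lower bounds below.

## 3 RESULTS: RADIUS GROWTH UNDER LLOYD UPDATES

### 3.1 Dependence on the Number of Sub-Centroids

Define

$$\Gamma_\alpha(k)=2\alpha\big[(1+1/\alpha)^k-1\big],\qquad\text{so that}\qquad \Gamma_1(k)=2^{k+1}-2 .$$

**Theorem 1 (Exact price of stability).** *Let $1\le k\le K$ and $\alpha\ge1$.*

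(i) *Every trajectory with $K$ cells satisfies $D_t\le(2^{k+1}-2)R_k^\star$ for all $t$.*

(ii) *Every block with at least $K$ keys has an $\alpha$-stable partition into $K$ cells with $D\le\Gamma_\alpha(k)R_k^\star$.*

(iii) *For every $\varepsilon>0$, there is a block on the line with at least $K$ keys and $R_k^\star>0$ such that every $\alpha$-stable partition into at most $K$ cells has $D\ge(\Gamma_\alpha(k)-\varepsilon)R_k^\star$.*

Taking $k=K$ and $\alpha=1$ gives

$$\sup_{\text{blocks},\,t}\ D_t/R_K^\star=2^{K+1}-2 .$$

Part (iii) concerns all fixed points, so it also applies to randomized seeding and to the best of any number of restarts. Since $K$ may be much larger than $k$, extra centers do not improve the ratio against $R_k^\star$. A tolerance lowers the base of the exponential, but $\Gamma_\alpha(k)\ge2k$ for every $\alpha$. Appendix A gives the proof.

### 3.2 Dependence on the Number of Updates

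**Theorem 2 (Sustained doubling).** *Every trajectory satisfies $D_t\le2^tD_0$. For every $t$ and $\varepsilon>0$, there are a block and a value of $K$ such that, from every first seed, $D_0>0$ and*

$$D_t\ge(2^t-\varepsilon)D_0 .$$

The upper bound is the triangle inequality. To attain it, every nearby center must be pulled away from one key at full speed. The keys that do the pulling begin with centers of their own, and those centers must be removed as well. Appendix B arranges this recursively, with all centers arriving on a common hyperplane.

### 3.3 Dependence on the Block Size

**Theorem 3 (Square-root growth).** *Every trajectory satisfies $D_t\le\sqrt b\,D_0$. For all sufficiently large $b$, there are $K=O(\log^2b)$ and a block of $b$ keys on the line, with $R_K^\star>0$, with the following property. In every 1-stable partition into at most $K$ cells, the largest key exceeds every mean by at least*

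$$\frac{\sqrt b}{(\log b)^{60}}\,R_K^\star .$$

By Eq. (2), the lower bound also holds with $D_0/4$ in place of $R_K^\star$. Lloyd's method can therefore concentrate an inverse-polylogarithmic fraction of the initial distortion on one key. We have not optimized the exponent 60. Appendix C gives the proof.

Let $F(t,K,b)$ be the supremum of $D_s/D_0$ over $s\le t$, at most $K$ cells, and at most $b$ keys. Since $R_K^\star\le D_0$, the three theorems give

$$F(t,K,b)\le\min\{2^t,\ 2^{K+1}-2,\ \sqrt b\}. \tag{3}$$

**Proposition 4 (Joint growth).** *For every $K\ge2$, some block on the line with at most $10^{5K}$ keys has $D_{5K}\ge\frac14(3/2)^{K-1}D_0$. Consequently,*

$$\log F(t,K,b)=\Theta(\min\{t,K,\log b\})$$

*whenever the minimum exceeds an absolute constant.*

Appendix D gives the construction.

## 4 CONSEQUENCES FOR BLOCK SELECTION

### 4.1 Selector Fidelity

A large radius weakens the certificate in Eq. (1). The estimate itself can fail as well.

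**Corollary 5 (Convergence can destroy an accurate index).** *Scale the block of Theorem 3 so that $R_K^\star=1$, and put $\Lambda=\sqrt b/(\log b)^{62}$. For large $b$:*

(i) *The safeguarded index has residual at most $8/\log^2b$ for all $|a|\le1/\log b$.*

(ii) *Every converged index has residual at least $\Lambda$ at $a=1/\log b$.*

(iii) *For this query and a suitable second block, top-1 selection with the safeguard is exact. With any converged index, it retains only an $e^{-\Lambda/2}$ fraction of the optimal mass.*

The proof is at the end of Appendix C.

### 4.2 The Default Configuration

SubCenSA uses $K=2$, $b=64$, and two updates. For $K=2$, Theorem 1 gives $D_t\le6R_2^\star$ for all $t$. Without the safeguard, the residual is thus still at most $18\|a\|^2(R_2^\star)^2$, compared with the safeguarded constant 8.

The radius can grow at this size. Table 1 follows the block with keys $0,\ 1.5,\ 2,\ 3,\ 5$ and multiplicities $50,5,5,3,1$.

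Table 1: Two updates more than halve the distortion while increasing the radius and the residual.

| $t$ | Means | $W_t$ | $D_t$ | Residual at $a=1$ |
|---|---|---|---|---|
| 0 | $7/24,\ 7/2$ | 29.15 | 1.71 | 0.40 |
| 1 | $3/22,\ 8/3$ | 18.23 | 2.33 | 0.50 |
| 2 | $0,\ 9/4$ | 12.38 | 2.75 | 0.55 |

## 5 CONCLUSIONS

Lloyd refinement keeps a radius guarantee that depends only on the number of centers, and the exact constant is $2^{K+1}-2$. This exponential loss comes from stability itself. A construction that guarantees a constant-factor radius for all $K$ must sometimes return a partition that is not even approximately a Lloyd fixed point, as the safeguard allows.

**Limitations and future work.** These are worst-case results, and we make no claim about keys from trained models. Approaching the exact constants uses large multiplicities, and the construction for Theorem 2 also uses many centers and dimensions. At $b=64$, Eq. (3) limits the growth to a factor of 8. The logarithmic factor in Theorem 3 and the exact growth rate per update in a fixed dimension remain open.

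## A THE PRICE OF STABILITY

Put $g=1+1/\alpha$ and $\Gamma(m)=\Gamma_\alpha(m)=2(1+g+\dots+g^{m-1})$.

### A.1 Groups That Keep Their Centers

**Lemma 6.** *Let $R=R_k^\star$. The block can be partitioned into at most $k$ groups, each of diameter at most $\Gamma(k)R$, such that distinct groups $G,G'$ satisfy*

$$\alpha\,\mathrm{dist}(\mathrm{conv}\,G,\mathrm{conv}\,G')>\max\{\mathrm{diam}\,G,\ 2R\}. \tag{4}$$

*Proof.* Start with at most $k$ groups of diameter at most $2R$, each labeled 1. We maintain that a group labeled $m$ has diameter at most $\Gamma(m)R$.

If groups labeled $m\ge m'$ have hulls within distance $\Gamma(m)R/\alpha$, merge them and use the label $m+m'$. A set and its hull have the same diameter, so the union has diameter at most

$$\big(g\Gamma(m)+\Gamma(m')\big)R\le\big(g^{m'}\Gamma(m)+\Gamma(m')\big)R=\Gamma(m+m')R .$$

No label exceeds $k$. When no merge is possible, Eq. (4) holds. □

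*Proof of Theorem 1(i).* Apply Lemma 6 with $\alpha=1$. Every key is within $2R$ of a seed, and different groups are more than $2R$ apart. Hence each group contains a seed.

Suppose every current center lies in the hull of a group and every hull contains a center. By Eq. (4), each key is assigned to a center in its own hull. Each new cell therefore lies in one group, and repair preserves this. Each group is a union of new cells, so the new means satisfy the same two conditions. By induction, $D_t$ is at most the largest group diameter. □

*Proof of Theorem 1(ii).* Start from any partition into $K$ cells that refines the groups of Lemma 6. While some key violates $\alpha$-stability, move it to a cell that witnesses the violation and recompute the means.

By Eq. (4), the receiving cell lies in the key's own group. A singleton never violates stability, so no cell becomes empty. Each move strictly decreases $W$. The process thus ends at an $\alpha$-stable partition that refines the groups. □

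### A.2 A Block on Which All Stable Means Collapse

For a block on the line, let $\mu(\tau)$ be the mean of the keys strictly larger than $\tau$.

**Lemma 7.** *Let $c<c'$ be consecutive distinct values among the means of an $\alpha$-stable partition on the line, and put $\tau=(c+\alpha c')/(1+\alpha)$. Then some key exceeds $\tau$, and $\mu(\tau)\ge c'$.*

*Proof.* Let $U$ be the union of the cells with mean at least $c'$. It contains a key of value at least $c'>\tau$. A key $x\in(\tau,c']$ satisfies $x-c>\alpha(c'-x)$, so stability places it in $U$.

Removing the keys $x\le\tau$ from $U$, and adding any missing keys $x>c'$, can only increase the sum of $x-c'$. Hence

$$0\le\sum_{x\in U}(x-c')\le\sum_{x>\tau}(x-c').\qquad\square$$

*Proof of Theorem 1(iii).* Fix $1<\lambda<\theta<g$ and a small $\delta>0$. Put $\Delta_1=2$ and $\Delta_{j+1}=\lambda\Delta_j+2$. Consider the $k$ intervals

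$$[\delta,\Delta_1],\quad[\lambda\Delta_1,\Delta_2],\quad\dots,\quad[\lambda\Delta_{k-1},\Delta_k].$$

In their union choose $n>K$ points $\delta=x_1<\dots<x_n=\Delta_k$ with $x_{i+1}\le\lambda x_i$. Each interval has length at most 2, so $0<R_k^\star\le1$.

Give $x_i$ multiplicity $N^{n-i}$. For large $N$, the mean of the keys at or above $x_i$ is at most $(\theta/\lambda)x_i$ for every $i$. If $x_1\le\tau<x_n$, the first key above $\tau$ is at most $\lambda\tau$. Therefore $\mu(\tau)\le\theta\tau$.

For consecutive distinct means $c<c'$ of an $\alpha$-stable partition, Lemma 7 now gives $(1+\alpha)c'\le\theta(c+\alpha c')$. Equivalently,

$$c'\le Ac,\qquad A=\frac{\theta}{1+\alpha-\alpha\theta}\in(1,\infty).$$

The smallest mean is at most the block mean, which is at most $2\delta$. All means are thus at most $2\delta A^{K-1}$, and

$$D\ge\Delta_k-2\delta A^{K-1}.$$

As $\lambda\uparrow g$, we have $\Delta_k\to\Gamma(k)$. Choose $\lambda$ close to $g$, then $\theta$, and then $\delta$ small enough. □

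## B SUSTAINED DOUBLING

Each cell of $\mathcal P_{t+1}$ lies in a ball of radius $D_t$ about an old mean. Hence $D_{t+1}\le2D_t$, which proves the upper bound of Theorem 2. For the lower bound, we analyze a token process and then realize it as a Lloyd trajectory.

### B.1 A Token Process

Take a finite set of *sites* with distinct ranks, and place tokens on some of them. In one *round*, each site chooses a nearest token, with ties broken arbitrarily. Each token then jumps to the highest-ranked site that chose it. An occupied site always chooses its own token. The largest distance from a site to its nearest token at most doubles in a round.

Fix the target number of updates $T$ and a small $\eta>0$. Put

$$\sigma=(1+\eta)^2,\qquad r=\sigma^T,\qquad L_t=(2+\eta)^t .$$

The case $T=0$ is trivial, so assume $T\ge1$. Take $\eta$ small enough that $r^2-1<4^{-T}/8$. Then

$$2^sr<\sqrt{4^s+1}\qquad(0\le s\le T). \tag{5}$$

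Fix a unit vector $u$, and call $u^\top x$ the *height* of $x$. Define configurations $H_0,\dots,H_T$ as follows.

- $H_0$ is one *pair*: a *root* at $0$ and a higher-ranked *tip* at $u$. The tip holds a token.
- To form $H_{t+1}$, start with $H_t$, called the old part. For each old site $z$ of height $L_t$, add a copy of $H_t$, including its initial tokens, scaled by $\sigma$. Place the copy's origin at $p_z=z+(1+\eta)L_tu$. Each copy extends from its origin in new coordinate directions used by no other part. Each part keeps its internal rank order, and all sites in copies outrank all old sites.

By induction, the heights in $H_t$ lie in $[0,L_t]$, and the copies added to form $H_{t+1}$ lie at height $L_{t+1}$. Distinct sites are at least 1 apart. The sites form root–tip pairs with lengths in $[1,r]$, and the tokens start on the tips.

**Lemma 8.** *For $s\le t\le T$ and any tie-breaking, all tokens of $H_t$ have height at least $L_s$ after $s$ rounds.*

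*Proof.* The claim holds for $H_0$. Assume it for $H_t$, and consider $H_{t+1}$.

We first show that the parts evolve separately for $t$ rounds. Suppose they have done so for $s<t$ rounds. Every site then has a token of its own part within distance $2^sr$.

The old part is at distance at least $L_t\ge2^{s+1}\ge\sqrt{4^s+1}$ from every copy. By the inductive hypothesis, a token in a copy is displaced by at least $2^s$ from that copy's origin, in that copy's own directions. Different origins are at least 1 apart, so this token is at distance at least $\sqrt{4^s+1}$ from every site of another copy. By Eq. (5), every site again chooses a token of its own part.

The height bound for $s\le t$ follows. After $t$ rounds, each old token occupies a site $z$ of height $L_t$. The site $p_z$ is at distance $(1+\eta)L_t$ from this token. It is strictly farther from the other old tokens, which have the same height. Its distance from each token in a copy is at least $\sigma L_t>(1+\eta)L_t$.

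Thus $p_z$ chooses the token at $z$ in round $t+1$. Each token in a copy is chosen by its own site. Every token is therefore chosen by some site in a copy, and the rank order makes it jump to height $L_{t+1}$. □

### B.2 Realization from Farthest-First Seeding

Two sites in different pairs of $H_T$ satisfy one of the following:

(a) their distance is at least $\sqrt2$;

(b) both are roots;

(c) one is the tip of a pair of length $\ell$, and the other is a root at distance $(1+\eta)\ell$.

This follows by induction. Scaling by $\sigma$ preserves the alternatives. Sites in different copies satisfy (a) unless both are origins, which gives (b). An old site and a site in a copy are at least 2 apart when $t\ge1$. When $t=0$, the only two such sites closer than $\sqrt2$ are $u$ and $(2+\eta)u$, which gives (c).

Put $h^2=2(r^2-1)$. Let $h_x=h$ for a root $x$, and let $h_x=\sqrt{r^2-\ell^2}$ for the tip of a pair of length $\ell$. Give each site $x$ a new coordinate direction $f_x$. Number the ranks $1,2,\dots$, and replace the site $x$ of rank $j$ by $N^j$ keys at each of the points $x\pm h_xf_x$. Let $K$ be the number of pairs.

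Keys from distinct sites $x,y$ have squared distance $\|x-y\|^2+h_x^2+h_y^2$. Keys from the same site are less than 1 apart. Hence the keys of each pair have squared diameter $d_0^2=r^2+h^2<2$. For keys in different pairs, cases (a), (b), and (c) give squared distances of at least

$$2,\qquad 1+2h^2,\qquad d_0^2+\big((1+\eta)^2-1\big)\ell^2,$$

respectively. All three exceed $d_0^2$. From any first seed, farthest-first seeding therefore selects one key from each pair. The cells of $\mathcal P_0$ are the pairs, and $0<D_0\le d_0$.

Suppose the current cells are unions of whole sites. Then every mean is orthogonal to every $f_x$. All keys of a site have the same nearest means as the site itself, and the tie rule keeps them together. Each mean is within $O(1/N)$ of the highest-ranked site of its cell, where we place that cell's token.

There are finitely many distances between sites. For large $N$, a nearest mean therefore always belongs to a nearest token. In particular, no cell becomes empty, and each Lloyd update is a round of the token process.

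By Lemma 8, every mean of $\mathcal P_T$ has height at least $2^T-O(1/N)$. The keys at the origin site have height 0, so $D_T\ge2^T-O(1/N)$. Since $d_0\to1$ as $\eta\to0$, choosing $\eta$ small and then $N$ large proves Theorem 2. □

## C SQUARE-ROOT GROWTH

The upper bound of Theorem 3 follows from $D_t^2\le W_t\le W_0\le bD_0^2$. The lower bound joins a power-law tail to a narrow core with exponential density. We show that a stable partition that cuts the tail needs more than $K$ cells to cover the core.

### C.1 Construction

Let $T$ be the largest integer with $\lceil e^T\rceil T^{113}\le b$. Put

$$S=\lceil e^T\rceil,\qquad\beta=\tfrac12-\tfrac1T,\qquad B=\beta S^{-\beta},\qquad K=5T^2 .$$

For large $b$, we have $ST^{113}\le b\le ST^{114}$, $T\le\log b$, and $\beta\ge1/3$. Define the decreasing function

$$q(s)=\begin{cases}s^{-\beta},&0<s\le S,\\ S^{-\beta}-B\log(s/S),&s\ge S.\end{cases}$$

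Direct integration gives

$$\frac1s\int_0^sq=q(s)+B\Big(1+\frac{S}{s}\cdot\frac{\beta}{1-\beta}\Big)\le q(s)+2B\qquad(s\ge S). \tag{6}$$

Divide $(T,S]$ into *tail intervals* with endpoints $n_0=T$ and $n_{i+1}=\min\{S,\ n_i+\lfloor n_i/T\rfloor\}$. Every step except possibly the last multiplies the endpoint by at least $1+1/(2T)$. There are thus at most $4T^2+1$ tail intervals. Divide $(S,T+b]$ into unit *core intervals*.

Each interval $I$ contributes $|I|$ keys, all equal to the average of $q$ over $I$. This gives $b$ keys, more than $K$ of them distinct. Using one ball for each tail value and one for the core shows that

$$0<R_K^\star\le B\log\frac{T+b}{S}\le115\,S^{-\beta}\log T. \tag{7}$$

### C.2 Every Fixed Point Places the Tail in One Cell

Take a 1-stable partition into at most $K$ cells, and merge cells with equal means. Number the keys $T+1,\dots,T+b$ in decreasing order. After reordering equal keys, the cells are index intervals $(s_{i-1},s_i]$, where

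$$T=s_0<\dots<s_J=T+b,\qquad J\le K,$$

and their means satisfy $c_1>\dots>c_J$.

Let $j$ be the first index with $s_j\ge S$. The mean $c_j$ is at most the mean of all keys up to index $s_j$, which is the average of $q$ over $(T,s_j]$. Since $q$ decreases, Eq. (6) gives

$$c_j\le q(s_j)+2B. \tag{8}$$

Suppose, for a contradiction, that $j\ge2$.

**Cell $j$ ends near the start of the core.** This cell contains a tail key, which by stability is at most $\tau=(c_{j-1}+c_j)/2$. The keys above $\tau$ therefore fill $(T,n]$ for some tail endpoint $n<S$. The next tail value is at most $\tau$ and at least $((1+1/T)n)^{-\beta}$. By Lemma 7,

$$c_{j-1}\le\mu(\tau)\le\frac{n^{-\beta}}{1-\beta}\le\frac{1+1/T}{1/2+1/T}\,\tau<2\tau=c_{j-1}+c_j .$$

Thus $c_j>0$, and Eq. (8) yields

$$\log(s_j/S)\le1/\beta+2\le5. \tag{9}$$

**The later cells shrink.** Define

$$y_i=\frac{c_i-q(s_i)}{B}\quad(i\ge j),\qquad z_i=\frac{q(s_{i-1})-c_i}{B},\quad h_i=\log\frac{s_i}{s_{i-1}}\quad(i>j).$$

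Equation (8) says that $y_j\le2$. For $i>j$, integration over the cell gives

$$y_i=1-\frac{h_i}{e^{h_i}-1}\in(0,1),\qquad z_i=h_i-y_i .$$

For $j\le i<J$, the first key of cell $i+1$ is at least $q(s_i)-B/S$. By stability it is at most $(c_i+c_{i+1})/2$. Hence

$$z_{i+1}\le y_i+2/S. \tag{10}$$

In particular, $z_i\le3$ and $h_i\le4$ for all $i>j$. The partial-fraction expansion of $\coth$ now gives

$$z_i-y_i=h_i\coth(h_i/2)-2=\sum_{l\ge1}\frac{4h_i^2}{h_i^2+4\pi^2l^2}\ge\frac{h_i^2}{14}\ge\frac{z_i^2}{14}.$$

It follows that $h_i\le2z_i$. With Eq. (10), it also follows that

$$z_{i+1}\le z_i-z_i^2/14+2/S .$$

We claim that $z_{j+n}\le28/(n+3)$ for $1\le n\le J-j$. This holds for $n=1$. The map $z\mapsto z-z^2/14$ increases on $[0,7]$. For $4\le m\le K+3$ and large $T$, we have $2/S\le28/m^2$, so

$$\frac{28}{m}-\frac{56}{m^2}+\frac2S\le\frac{28}{m}-\frac{28}{m^2}\le\frac{28}{m+1}.$$

This proves the claim by induction. Together with Eq. (9), it gives

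$$\log\frac{T+b}{S}=\log\frac{s_j}{S}+\sum_{i>j}h_i\le5+56\log(K+3)<113\log T$$

for large $T$. This contradicts $b\ge ST^{113}$.

**Conclusion.** We have shown that $j=1$. By Eq. (8), every mean is at most $S^{-\beta}+2B\le2S^{-\beta}$. The largest key is at least $(T+1)^{-1/2}$, so it exceeds every mean by at least $1/(2\sqrt T)$. Finally,

$$S^\beta\ge\sqrt S/3\ge\sqrt b/(3T^{57}).$$

By Eq. (7), the gap is at least $\sqrt b\,T^{-60}R_K^\star$ for large $T$. Since $T\le\log b$, this proves Theorem 3. □

### C.3 Proof of Corollary 5

Part (i) follows from Eqs. (1) and (2). For (ii), let $x_{\max}$ be the largest key and $c_{\max}$ the largest mean. At $a=1/\log b$, we have $M\ge e^{ax_{\max}}$ and $\widehat M\le be^{ac_{\max}}$. The residual is therefore at least

$$\frac{\sqrt b}{(\log b)^{61}}-\log b\ge\Lambda .$$

For (iii), add a block of $b$ identical keys whose mass at this query is $e^{-\Lambda/2}M$. Every partition estimates that mass exactly. By (i), the safeguarded index ranks the original block first. By (ii), every converged index ranks the added block first. □

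## D JOINT GROWTH

*Proof of Proposition 4.* Let $n=5K$, and place $10^{n-i}$ keys at $x_i=(3/2)^i$ for $1\le i\le n$. Any run of consecutive sites beginning at $x_i$ has mean at least $x_i$ and at most

$$\frac{1-1/10}{1-3/20}\,x_i<1.06\,x_i .$$

The cells of $\mathcal P_0$ are such runs. Suppose the cells of $\mathcal P_s$ are runs, with first indices $1=i_1(s)<\dots<i_K(s)$. Let $x$ be the first site of cell $j$. Its own mean is within $0.06x$ of it. The preceding mean is below $0.71x$, and the following mean is at least $1.5x$. Hence $x$ stays in its cell. The new cells are again non-empty runs, and $i_j(s+1)\le i_j(s)$.

If $i_j(s)-i_{j-1}(s)\ge4$, the midpoint of the two means is at most

$$0.53\big(1+(2/3)^4\big)x<2x/3 .$$

Cell $j$ then gains the site just before $x$. In all cases, for $j\ge2$,

$$i_j(s+1)\le\max\{i_j(s)-1,\ i_{j-1}(s)+3\}.$$

Induction on $s$ gives $i_j(s)\le\max\{n-s,0\}+4j$. At time $n$, every mean is therefore at most $1.06\,x_{4K}\le x_n/2$, so $D_n\ge x_n/2$.

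Covering the top $K-1$ sites separately shows that $R_K^\star\le x_{n-K+1}/2$. By Eq. (2), $D_0\le2x_{n-K+1}$, and hence

$$D_n/D_0\ge\tfrac14(3/2)^{K-1}.$$

For general parameters, apply this construction with $\lfloor\min\{K,\ t/5,\ (\log_{10}b)/5\}\rfloor$ cells. Equation (3) supplies the matching upper bound on $\log F$. □
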